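# Running time bounds for solving the absolute value equation by concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani and Hladík proved that concave minimization solves a feasible absolute value equation $Ax-b=|x|$ in finitely many steps if the generalized Jacobian is nonsingular at the vertices of the feasible polyhedron. We give algorithms with running time bounds under this condition, in the real number model. First, we bound the worst-case number of linear programs in terms of a margin for the condition. Our main result needs no margin. Let data bounded by $R\ge1$ be perturbed by Gaussian noise of standard deviation $\sigma\le1$, and suppose the condition holds with probability at least $1-\delta/n$. Then, with probability at least $1-2\delta$, a randomized algorithm finds an exact solution or detects infeasibility in $(nR/(\sigma\delta))^{n^{o(1)}}$ operations. Finally, with no condition on the perturbed data, polynomially many operations suffice, with high probability, to detect infeasibility, find a solution, or find a feasible point with a singular generalized Jacobian.

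**Keywords** Absolute value equation · Concave minimization · Smoothed analysis

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ with $n\ge2$, we seek $x\in\mathbb R^n$ satisfying
$$Ax-b=|x|. \tag{AVE}$$
Put $\phi(x)=Ax-|x|$ and $r(x)=\phi(x)-b$. Mangasarian [12] approached this NP-hard problem through the concave program
$$\min\ f(x):=e^Tr(x)\quad\text{s.t.}\quad x\in S:=\{x:(A-I)x\ge b,\ (A+I)x\ge b\}. \tag{1}$$
Here $S=\{x:r(x)\ge0\}$, so the solutions of (AVE) are the zeros of $f$ on $S$.

Zamani and Hladík [17, Theorem 2] showed that successive linearization, combined with a search through adjacent vertices, reaches a solution in finitely many steps if $S\ne\emptyset$ and $\partial\phi$ is nonsingular at every vertex. They give no bound on the running time. We work with their condition, imposed only where it is needed:

**(V)** $\partial\phi(x)$ is nonsingular at every vertex $x$ of $S$ with $f(x)>0$.

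The earlier running time bounds known to us rest on conditions on the matrix. If the interval matrix $[A-I,A+I]$ is regular, then (AVE) is a P-matrix linear complementarity problem [8]. That problem can be solved in $O(1.61^n)$ steps [16], or in expected time $2^{n/2}\operatorname{poly}(n)$ [6]. Path-following methods for P-matrices or sufficient matrices are polynomial in a condition measure [3,9]; see [5,11] for recent improvements. In the smoothed model of Spielman and Teng [15], polynomial bounds are known for linear programming and for deterministic discounted and mean-payoff games [1,10]. These results do not cover (V), which allows exponentially many isolated solutions (Example 1).

The paper is organized as follows. Section 2 gives a worst-case bound under (V) in terms of a margin. Section 3 introduces Gaussian perturbations. Section 4 contains the main result, a smoothed bound with exponent $n^{o(1)}$ in which no margin appears. It applies when (V), or just the absence of spurious vertex minima, holds with probability $1-o(1/n)$. Section 5 obtains a smoothed polynomial bound when nonsingularity holds on all of $S$, by an algorithm that may otherwise return a counterexample to this property. We do not obtain a polynomial bound under (V) alone. Our exponents are large, and we make no claim about practical performance.

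**Notation.** We write $e$ for the vector of ones, $e_i$ for the unit vectors, $A_i$ for the $i$th row of $A$, and $\|\cdot\|$ for the Euclidean or spectral norm. Let $s(x)_i=1$ if $x_i\ge0$, and $s(x)_i=-1$ otherwise. The generalized Jacobian
$$\partial\phi(x)=\{A-\operatorname{diag}(d):\ d\in[-1,1]^n,\ d_ix_i=|x_i|\text{ for all }i\}$$
is called nonsingular if all its members are. We write $S(b)$ when the right-hand side varies. The *slacks* at $(x,b)$ are the $2n$ entries of $(A\pm I)x-b$. As $S$ contains no line, its vertex set $E$ is nonempty whenever $S$ is. Put $L=n(\max_{i,j}|a_{ij}|+3)$. Then $L\ge3n$, and $L$ bounds both $\|A\|+1$ and $\|A\|_\infty+1$.

An *operation* is an exact arithmetic operation, square root, comparison or random draw, or the solution of a linear program with $O(n)$ variables and constraints. Ties in linear programs are broken by a fixed measurable rule.

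## 2 Concave minimization with an explicit bound

We replace the search through adjacent vertices by a step with guaranteed progress. For $x\in S$ and $\varepsilon>0$, let $Z_\varepsilon(x)=\{i:(Ax-b)_i\le\varepsilon\}$ and
$$\mathcal J_\varepsilon(x)=\{A-\operatorname{diag}(d):\ d\in[-1,1]^n,\ d_i=s(x)_i\text{ for }i\notin Z_\varepsilon(x)\}.$$
The following lemma combines Huber smoothing with Polyak's analysis of gradient descent [14].

**Lemma 1** *Let $x\in S$, $f(x)>0$ and $0<\varepsilon\le1$. In $O(n^2L^2\varepsilon^{-2}\log n)$ operations one can find either*

(i) *a point $y\in S$ with $f(y)\le f(x)-\min\{f(x)/6,\ \varepsilon^2/(32L)\}$, or*

(ii) *a matrix $J\in\mathcal J_\varepsilon(x)$ with $\sigma_{\min}(J)<\varepsilon$.*

*Proof* Let $Z=Z_\varepsilon(x)$, $s=s(x)$ and $\tau=\min\{f(x)/(3n),\ \varepsilon^2/(16nL)\}$. For $i\notin Z$ put $h_i(y)=s_iy_i$. For $i\in Z$ put $h_i(y)=|y_i|$ if $|y_i|\ge\tau$, and $h_i(y)=(y_i^2+\tau^2)/(2\tau)$ otherwise. Define
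$$G(y)=Ay-b-h(y)-\Big(1-\frac{3n\tau}{f(x)}\Big)r(x)-\tau e.$$
The Jacobian $G'$ takes values in $\mathcal J_\varepsilon(x)$ and is $1/\tau$-Lipschitz. The vector $G(x)$ is a difference of two nonnegative vectors with norms at most $3n\tau$ and $\frac32\sqrt n\,\tau$. Hence $\|G(x)\|\le4n\tau$.

Start at $y=x$. While $\|G(y)\|>\tau$, compute $J=G'(y)$ and $g=J^TG(y)$. If $\|g\|<\varepsilon\|G(y)\|$, return $J$. Otherwise replace $y$ by $y-g/L^2$.

Writing $G=G(y)$, we have $\|G-Jg/L^2\|^2\le\|G\|^2-\|g\|^2/L^2$. Inductively $2\|G\|\le8n\tau\le\tau L^2$, so
$$\|G(y-g/L^2)\|\le\|G\|-\frac{\|g\|^2}{2L^2\|G\|}+\frac{\|g\|^2}{2\tau L^4}\le\|G\|-\frac{\|g\|^2}{4L^2\|G\|}.$$
The decrease is at least $\varepsilon^2\|G\|/(4L^2)$, which gives the operation count. It is also at least $\varepsilon/4$ times the step length. Thus, if no matrix is returned, we reach $y$ with $\|G(y)\|\le\tau$ and $\|y-x\|\le16n\tau/\varepsilon\le\varepsilon/L$.

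The vector $u=Ay-b-h(y)$ then satisfies $u\ge0$ and $e^Tu\le f(x)-n\tau$. For $i\in Z$ we have $u_i\le r_i(y)\le u_i+\tau/2$. For $i\notin Z$, the residual $r_i(y)$ is the smaller of $u_i$ and
$$(Ay-b)_i+s_iy_i\ge\varepsilon-L\|y-x\|\ge0.$$
Therefore $y\in S$ and $f(y)\le f(x)-n\tau/2$, which is (i). □

**Algorithm 1**

1. Start at a vertex $x=x^0$, with $\varepsilon=1$.
2. While $f(x)>0$, apply Lemma 1. In case (ii), halve $\varepsilon$. In case (i), replace $x$ by an optimal vertex of
$$\min\ e^T(A-\operatorname{diag}(s(y)))x'\quad\text{s.t.}\quad x'\in S. \tag{2}$$

Let the *margin* $\varepsilon_*$ be the supremum of all $\varepsilon\in(0,1]$ such that $\sigma_{\min}(J)\ge\varepsilon$ whenever $J\in\mathcal J_\varepsilon(x)$, $x\in E$ and $f(x)>0$. Let $\gamma$ be the minimum of $1$ and the positive values of $f$ on $E$. For rational data, $\log(1/\gamma)$ is polynomial in the input size.

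**Theorem 1** *If $S\neq\emptyset$ and (V) holds, then $\varepsilon_*>0$. Algorithm 1 keeps $\varepsilon\ge\varepsilon_*/2$ and reaches a solution of* (AVE) *after at most*
$$128Lf(x^0)\varepsilon_*^{-2}+6\ln(1/\gamma)+1$$
*linear programs.*

*Proof* Since $E$ is finite, for small $\varepsilon$ we have $\mathcal J_\varepsilon(x)\subseteq\partial\phi(x)$ at every vertex. Compactness and (V) give $\varepsilon_*>0$. Case (ii) cannot occur when $\varepsilon<\varepsilon_*$, so $\varepsilon\ge\varepsilon_*/2$ throughout.

After subtracting $e^Tb$, the objective of (2) majorizes $f$ and agrees with it at $y$. Hence (2) has an optimal vertex, at which $f$ is at most $f(y)$. Each linear program therefore either lowers $f$ by at least $\varepsilon_*^2/(128L)$, or starts from a value in $[\gamma,1]$ and multiplies it by at most $5/6$. The bound follows. □

*Example 1* Let
$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=-e.$$
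The vertices of $S$ are the two solutions $\pm e$ and the points $e_1,e_2$. At $e_1$ and $e_2$, every member of $\partial\phi$ has determinant $-1$. So (V) holds although $A$ is singular. The direct sum of $n/2$ copies satisfies (V) and has $2^{n/2}$ solutions. Its feasible set is a simple polytope, and (V) persists under small perturbations of the data.

## 3 Randomly perturbed data

The margin in Theorem 1 can be exponentially small. To remove it, we use the model of [15]. From now on, the entries of $(A,b)$ are independent Gaussian variables with standard deviation $\sigma\in(0,1]$ and arbitrary means in $[-R,R]$, where $R\ge1$. The algorithms do not know the means.

We use two standard facts about the law $N(c,\sigma^2I)$.

- **(G1)** A set that meets every line of a given direction in length at most $t$ has probability at most $t/(2\sigma)$.
- **(G2)** Shifting the mean by $v$ changes the law by at most $\|v\|/\sigma$ in total variation.

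Fix an integer $K\ge10n$, which controls the failure probability. Put
$$\nu(A)=\max_{\|p\|_\infty=1}\ \min_i\phi_i(p).$$
We call $(A,b)$ *tame* if

- **(T1)** $L\le K$ and $\|b\|_\infty\le K$;
- **(T2)** $|\nu(A)|\ge1/K$;
- **(T3)** $S(b-e/K)=\emptyset$ or $S(b+e/K)\ne\emptyset$;
- **(T4)** $\gamma\ge\exp(-K)$.

The next lemma is in the spirit of [4].

**Lemma 2** *The instance is tame with probability $1-O(n^2R/(\sigma K))$. Under (T2), every nonempty $S(b')$ contains a point with $\|x\|_\infty\le K\|b'\|_\infty$. If also $\nu(A)<0$, all its points satisfy this bound.*

*Proof* For (T1), apply Markov's inequality to the largest absolute entry, whose expectation is at most $R+2n$.

For (T2), write $\nu$ as the maximum of the $2n$ functions $\nu_{j,\pm}$ obtained by imposing $p_j=\pm1$. Adding $\pm t\,ee_j^T$ to $A$ adds $t$ to $\nu_{j,\pm}$. By (G1), condition (T2) fails with probability at most $2n^{3/2}/(\sigma K)$.

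For (T3), note that $S(b+te)$ shrinks as $t$ grows. By (G1), the failure probability is at most $\sqrt n/(\sigma K)$.

If (T4) fails, some vertex has $0<r_i(x)<\exp(-K)$ for some $i$. Its basis contains neither constraint of row $i$, so the corresponding basic solution does not depend on $b_i$. A union bound over bases and slacks gives probability at most $4^n\cdot2n\exp(-K)/\sigma$.

Finally, if $\nu\ge1/K$ is attained at $p$, then $K\|b'\|_\infty p\in S(b')$. If $\nu\le-1/K$, every $x\in S(b')$ satisfies $-\|b'\|_\infty\le\min_i\phi_i(x)\le-\|x\|_\infty/K$. □

We also need to know that many constraints are unlikely to be nearly active together.

**Lemma 3** *Fix $A$ and a set $Q$ of $n+k$ constraints, and let $z\sim N(c,\tau^2I)$. With probability at least $1-(\sqrt nL\omega/\tau)^k$, there is no $x$ such that all slacks of $Q$ at $(x,z)$ lie in $[-\omega,\omega]$.*

*Proof* The multipliers $(p,q)$ supported on $Q$ with $(A-I)^Tp+(A+I)^Tq=0$ form a space of dimension at least $k$. For $w=p+q$ we have $p-q=A^Tw$, and so $\|(p,q)\|\le L\|w\|/\sqrt2$. Hence these vectors $w$ also form a space of dimension at least $k$.

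Combining the slacks with the multipliers $(p,q)$ gives $-w^Tz$. If such an $x$ exists, then $|w^Tz|\le\sqrt nL\omega\|w\|$. Apply this to $k$ orthonormal vectors $w$, for which the variables $w^Tz$ are independent. □

## 4 A new algorithm

Call a vertex *spurious* if it is a local minimizer of (1) but not a solution of (AVE). By [17, Proposition 2], a vertex at which $\partial\phi$ is nonsingular and $f$ has nonnegative derivative along every edge is a solution. Thus (V) excludes spurious vertices. This is the only consequence of (V) used in this section.

We shall find an exact local minimizer of a slightly tilted objective. Descent can be slow for two reasons: it may travel far at an almost constant value, or it may stay among many nearly coincident vertices.

To handle the first, we let the tilt perform a random walk. Two distant points of nearly equal value then yield an expected gain, so such pairs are found only rarely. This is a dynamic analogue of the isolation argument in [2], stopped at a random time as in [7]. The search is thereby confined to a small ball, where few sets of constraints matter. To handle the second, we apply Lemma 3 inside that ball and repeat the construction at a finer scale.

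Put $\theta=K^{-3}$, $\Lambda=K^8$ and
$$F_a(x)=(1+\theta)e^TAx-\|x\|_1+a^Tx.$$
This function is concave and does not depend on $b$. Define
$$\lambda_\ell=\Lambda^{-32^\ell},\qquad \rho_0=\Lambda,\quad\rho_\ell=\lambda_\ell\ \ (\ell\ge1),\qquad k_0=n,\quad k_{\ell+1}=\lfloor k_\ell/32^\ell\rfloor.$$
Let $m$ be the first index with $k_m=0$. Since $k_\ell\le n\,32^{-\ell(\ell-1)/2}$, we have $m\le2+\sqrt{\log_2n}$.

Let $P_bx$ be a point of $S(b)$ nearest to $x$ in the maximum norm. A procedure fails if it attempts to project onto an empty set.

The procedure $\mathrm{Search}_\ell(b,x,a)$ has three possible outcomes:

- a *minimum*, that is, a pair $(\hat x,\hat a)$ where $\hat x$ is a vertex of $S(b)$ and a local minimizer of $F_{\hat a}$ on $S(b)$;
- an *exit*, that is, a point $x'\in S(b)$ with $\rho_\ell/2\le\|x'-x\|\le2\rho_\ell$ and $F_a(x')\le F_a(x)+\lambda_\ell^4$;
- *failure*.

At the last level, $\mathrm{Search}_m$ starts at $P_bx$ and fails unless this point lies in the open ball of radius $\rho_m$ about $x$. While the current point is not a vertex, it takes a direction that preserves the active constraints, oriented to have nonpositive product with a supergradient of $F_a$. It moves until another constraint becomes active. There are at most $n$ such moves, and none increases $F_a$.

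At a degenerate vertex the procedure fails. At a nondegenerate vertex it follows the ray of an edge with negative directional derivative. If there is none, it returns the vertex together with $a$. This is a minimum, because $F_a$ is piecewise linear and its directional derivative is superadditive. Whenever a move reaches the boundary of the ball, the procedure stops. It returns that point if it is an exit, and fails otherwise.

**Algorithm 2** $\mathrm{Search}_\ell(b,x,a)$ for $\ell<m$

Write $\lambda=\lambda_\ell$, $\mu=\lambda_{\ell+1}=\lambda^{32}$, $\rho=\rho_\ell$ and $T=\lambda^{-112}$.

1. Independently draw a uniform $t^*\in\{0,\dots,T-1\}$ and standard Gaussian vectors $g,g^t,h^t$ for $0\le t<T$. Set $z'=b+\mu^9g$, $x^0=P_{z'}x$ and $a^0=a$.
2. For $t=0,\dots,t^*$:
   - (a) If $\|a^t-a\|>\lambda^7$, fail.
   - (b) If $\|x^t-x\|\ge\rho$, return $P_bx^t$ if it is an exit, and fail otherwise.
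   - (c) If $t=t^*$, call $\mathrm{Search}_{\ell+1}(b,x^t,a^t)$. Return its output if it is a minimum, and fail otherwise.
   - (d) Set $b^t=z'+\mu^9g^t$ and $a^{t+1}=a^t+\mu^2h^t$. Call $\mathrm{Search}_{\ell+1}(b^t,x^t,a^t)$. The round is *productive* if $\|b^t-z'\|\le\mu^8$ and the call returns an exit $x'$. In that case let $x^{t+1}$ be whichever of $x^t$ and $P_{z'}x'$ has the smaller value of $F_{a^{t+1}}$. Otherwise let $x^{t+1}=x^t$.

The iterates depend on $b$ only through $z'$. The difference $b-z'$ therefore still serves as fresh noise in step (c).

For the analysis, fix a tame pair $(A,z^\circ)$ with $S(z^\circ+e/K)\ne\emptyset$. The slacks and the functions $F_a$ with $\|a\|\le1$ are Lipschitz in $x$ with constant $2\sqrt nL\le\Lambda$. Moreover, if $b$ and $b'$ are within distance $1/\Lambda$ of $z^\circ$, then
$$\|P_bx-x\|\le\Lambda^2\|b-b'\|\qquad\text{for all }x\in S(b')\text{ with }\|x\|\le4\Lambda. \tag{3}$$
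Indeed, Lemma 2 gives a point $\tilde x$ with $\|\tilde x\|\le\Lambda$ and $\phi(\tilde x)-b\ge e/(2K)$. By concavity, $x+2K\|b-b'\|(\tilde x-x)\in S(b)$. Inequality (3) follows because $10\sqrt nK\le\Lambda$.

We call a triple $(z,x,a)$ *admissible at level $\ell$* if $x\in S(z)$, at most $n+k_\ell$ slacks at $(x,z)$ are at most $3\Lambda\rho_\ell$, and
$$\|z-z^\circ\|\le\sum_{i<\ell}\lambda_i^8,\qquad\|a\|\le\sum_{i<\ell}\lambda_i^7,\qquad\|x\|\le\Lambda+\sum_{i<\ell}\rho_i.$$
These three inequalities ensure that the Lipschitz bound and (3) apply wherever we use them below.

**Lemma 4** *Let $(z,x,a)$ be admissible at level $\ell$, and let $b\sim N(z,\lambda_\ell^{18}I)$. Then $\mathrm{Search}_\ell(b,x,a)$ fails with probability at most $6\lambda_\ell$.*

*Proof* We use downward induction on $\ell$. Write $\lambda=\lambda_\ell$ and $\rho=\rho_\ell$. Let $U$ be the set of constraints whose slack at $(x,z)$ is at most $3\Lambda\rho$.

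Suppose first that $\ell=m$. By Markov's inequality, $\|b-z\|\le\lambda^8$ except with probability $n\lambda^2\le\lambda$. In that case $\|P_bx-x\|\le\lambda^6$ and $F_a(P_bx)\le F_a(x)+\lambda^5$. All constraints outside $U$ hold strictly in the ball of radius $\rho$, and $|U|\le n$. So any vertex in the ball is nondegenerate, and its edges remain feasible up to the boundary. The procedure returns a minimum or an exit.

Now let $\ell<m$.

*Step 1: separating the noise.* Given $g$, the vector $z'$ has law $N(z+\mu^9g,\lambda^{18}I)$. By (G2), at a cost of $\lambda$ in probability, we may assume that $z'\sim N(z,\lambda^{18}I)$ is independent of $g$ and that $b=z'-\mu^9g$.

*Step 2: fewer nearly active constraints.* Put $k=k_{\ell+1}+1$. The number of subsets of $U$ with $n+k$ elements is at most $(2n)^{k_\ell}\le\lambda^{-k}$. Apply Lemma 3 to each, with $\tau=\lambda^9$ and $\omega=3\Lambda\mu$. As $\sqrt nL\omega/\tau\le\lambda^{20}$, the following statements hold together except with probability $2\lambda$:

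- $\|z'-z\|\le\lambda^8$;
- at every point of $S(z')$, at most $n+k_{\ell+1}$ constraints of $U$ have slack at most $3\Lambda\mu$.

Fix such a $z'$. Then $\|x^0-x\|\le\lambda^6$.

For the analysis, ignore step (c) and continue the rounds until the time $\kappa$ at which test (a) or (b) first applies, with $\kappa$ capped at $T$. For $t<\kappa$, the constraints outside $U$ have slack at $(x^t,z')$ greater than $2\Lambda\rho-\lambda^8>3\Lambda\mu$. Hence $(z',x^t,a^t)$ is admissible at level $\ell+1$.

*Step 3: productive rounds are rare.* In a productive round, (3) shows that $y=P_{z'}x'$ satisfies
$$\mu/3\le\|y-x^t\|\le3\mu,\qquad F_{a^t}(y)\le F_{a^t}(x^t)+2\mu^4.$$
Define the gain $\Gamma_t=F_{a^{t+1}}(x^t)-F_{a^{t+1}}(x^{t+1})\ge0$. In a productive round,
$$\Gamma_t\ge\mu^2\max\{0,(h^t)^T(x^t-y)\}-2\mu^4.$$
The vector $h^t$ is independent of the earlier rounds and of the current call. So the conditional expectation of this gain is at least $\mu^3/(3\sqrt{2\pi})-2\mu^4\ge\mu^3/8$.

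Let $\Phi_t=F_{a^t}(x^t)-F_{a^t}(x)$. Then $\Phi_0\le\lambda^5$, and
$$\Phi_\kappa=\Phi_0+M-\sum_{t<\kappa}\Gamma_t,\qquad M=\mu^2\sum_{t<\kappa}(h^t)^T(x^t-x). \tag{4}$$
Both $M$ and $a^\kappa-a$ are martingales evaluated at a bounded stopping time. Since $T\mu^4=\lambda^{16}$ and $n,\rho\le1/\lambda$, we get
$$\mathbb EM=0,\qquad\mathbb EM^2\le\lambda^{14},\qquad\mathbb E\|a^\kappa-a\|^2\le\lambda^{15}. \tag{5}$$
Also $\|x^\kappa-x\|\le\rho+3\mu$, so $|\Phi_\kappa|\le2\Lambda(\Lambda+\|a^\kappa-a\|)$. Taking expectations in (4) gives $\mathbb E\sum_{t<\kappa}\Gamma_t\le3\Lambda^2$. Therefore
$$\frac1T\sum_{t<T}\mathbb P(t<\kappa\text{ and round }t\text{ is productive})\le\frac{24\Lambda^2}{T\mu^3}\le\lambda. \tag{6}$$

*Step 4: the outcome.* By (5) and Markov's inequality, except with probability $\lambda+\lambda^2+\mu$ we have
$$\|a^\kappa-a\|\le\lambda^7,\qquad M\le\lambda^6,\qquad\|b-z'\|\le\mu^8. \tag{7}$$
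If (7) holds and $\kappa\le t^*$, the procedure stops in step (b). By (4), $F_a(x^\kappa)-F_a(x)\le\lambda^5+3\lambda^6$. Projection onto $S(b)$ moves $x^\kappa$ by at most $\mu^7$, so the result is an exit.

If $t^*<\kappa$, the procedure reaches step (c). Given $t^*$ and the earlier rounds, $b$ and $b^{t^*}$ have the same law $N(z',\mu^{18}I)$. By induction, the call in (c) fails with probability at most $6\mu$. By (6), the probability that this call is made and returns an exit while $\|b-z'\|\le\mu^8$ is at most $\lambda$.

Adding all exceptional probabilities gives $5\lambda+\lambda^2+7\mu\le6\lambda$. □

**Algorithm 3**

1. If $S(b)=\emptyset$, report this and stop.
2. Set $z^\circ=b+\lambda_0^9g$ for a standard Gaussian vector $g$, and let $x^\circ=P_{z^\circ}0$.
3. Call $\mathrm{Search}_0(b,x^\circ,0)$. If it returns a minimum $(\hat x,\hat a)$ with $f(\hat x)=0$, output $\hat x$. Otherwise fail.

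We can now prove the main result.

**Theorem 2** *Let $(A,b)$ be distributed as in Sect. 3, and let $\eta$ be the probability that it has a spurious vertex. In particular, $\eta$ is at most the probability that (V) fails. For every integer $K\ge10n$, Algorithm 3 uses at most*
$$K^{\,2^{O(\sqrt{\log n})}}$$
*operations. It outputs a solution of* (AVE)*, or correctly reports $S=\emptyset$, with probability at least*
$$1-n\eta-O\big(n^2R/(\sigma K)\big)$$
*over the data and its own random choices.*

*Proof* A call at level $\ell$ makes at most $\lambda_\ell^{-112}$ calls at the next level. The total work is thus $K^{O(32^m)}$, which is the stated bound.

We first show that the search is likely to return a minimum. By (G2), at a cost of $\sqrt n\lambda_0^9/\sigma$, we may assume that $(A,z^\circ)$ has the law of the input and that, given this pair, $b\sim N(z^\circ,\lambda_0^{18}I)$. Except with probability $O(n^2R/(\sigma K))$, the pair is tame and $\|b-z^\circ\|\le\lambda_0^8$.

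If $S(z^\circ-e/K)=\emptyset$, then $S(b)=\emptyset$ and step 1 succeeds. Otherwise $S(z^\circ+e/K)\ne\emptyset$ by (T3), and $\|x^\circ\|_\infty\le K^2$. The triple $(z^\circ,x^\circ,0)$ is admissible at level $0$, so the search fails with probability at most $6/\Lambda$.

It cannot return an exit $x'$. Indeed, feasibility of $x'$ would give
$$\theta\|x'\|_1\le F_0(x')-(1+\theta)e^Tb\le F_0(x^\circ)+1+2n(K+1)\le K^4.$$
Then $\|x'-x^\circ\|\le K^7+K^3<\rho_0/2$, a contradiction.

It remains to bound, under the original law, the probability that a minimum $(\hat x,\hat a)$ is returned with $f(\hat x)>0$. Draw in advance the variables $t^*$ and $h^t$ for the top call and for the chain of calls made through step (c). They determine a vector $a^*$, independent of $(A,b)$, which equals $\hat a$ whenever a minimum is returned. In that case the tests (a) ensure $\|a^*\|\le\theta$.

For each $j$, form an instance $\xi^j$ by replacing $A_j$ and $b_j$ with
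$$A_j+\theta e^TA+(a^*)^T\qquad\text{and}\qquad b_j+\theta e^Tb.$$
This adds $\theta e^T(Ax-b)+(a^*)^Tx$ to $r_j(x)$ and leaves the other residuals unchanged. The added term is nonnegative on $S$ when $\|a^*\|\le\theta$.

Suppose that $r_j(\hat x)>0$. Then the two feasible sets coincide near $\hat x$, and the objective of $\xi^j$ differs from $F_{a^*}$ by a constant. Hence $\hat x$ is a spurious vertex of $\xi^j$.

Condition on $a^*$, with $\|a^*\|\le\theta$, and on the other rows. The new row $j$ is Gaussian with covariance $(1+\theta)^2\sigma^2I$. Its mean is shifted by a vector whose norm, averaged over the other rows, is $O(\theta n^{3/2}R)$. The change of covariance costs at most $1-(1+\theta)^{-(n+1)}\le(n+1)\theta$ in total variation. By (G2), the instance $\xi^j$ has a spurious vertex with probability at most $\eta+O(\theta n^{3/2}R/\sigma)$. Summing over $j$ completes the proof. □

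Taking $K$ of order $n^2R/(\sigma\delta)$ gives the following consequence.

**Corollary 1** *Let $0<\delta<1/2$, and suppose that the perturbed instance satisfies (V) with probability at least $1-\delta/n$. Then, with probability at least $1-2\delta$, one can solve it exactly or detect $S=\emptyset$ in $(nR/(\sigma\delta))^{n^{o(1)}}$ operations.*

Running Algorithm 1 after a failure retains finite termination on every instance satisfying (V).

## 5 A class solvable in smoothed polynomial time

In this last section we obtain a polynomial bound and remove the term $n\eta$. In exchange, the algorithm may stop at any point of $S$ where $\partial\phi$ is singular, whether or not it is a vertex. Asking for a solution or a counterexample follows Megiddo [13]. Here the counterexample must be feasible, so the result covers more than regular interval matrices.

*Example 2* Let $n=2$, $A=2ee^T$ and $b=e$. The matrix $A$ is singular. However, $S$ misses the nonpositive orthant, and $\det(A-\operatorname{diag}(s))<0$ for the other three sign vectors $s$. Hence $\partial\phi$ is nonsingular on all of $S$.

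**Lemma 5** *Given $y,y'\in S$, $J\in\partial\phi(y)$ and $J'\in\partial\phi(y')$ with $\det J\ge0\ge\det J'$, one can find a point $x\in S$ and a singular member of $\partial\phi(x)$ in polynomially many operations.*

*Proof* Write $J=A-\operatorname{diag}(d)$ and $J'=A-\operatorname{diag}(d')$. If $d_i\ne d_i'$, then coordinate $i$ vanishes somewhere on the segment $[y,y']\subseteq S$. Traverse the segment and change $d_i$ to $d_i'$ at the first such point, one coordinate at a time. During each change the matrix stays in the generalized Jacobian at that point, and its determinant is affine in $d_i$. One of these changes meets a zero of the determinant, unless $J$ is already singular. □

Put $\varepsilon=K^{-9}$ and $\Delta=K^{-5}$. For an instance $\xi=(A,b)$, the procedure $\mathrm{Run}(\xi)$ first tests whether $S=\emptyset$. If not, it obtains a vertex from (2) with $y=P_b0$. It then executes Algorithm 1 with $\varepsilon$ fixed, for at most $K^{25}$ linear programs.

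If case (ii) occurs at a vertex $x$ with $J=A-\operatorname{diag}(d)$, the procedure stops and outputs the pair $(y,d)$, where $y$ is $x$ with the coordinates in $Z_\varepsilon(x)$ set to zero. Since $\|y-x\|_\infty\le\varepsilon$, this pair satisfies
$$J\in\partial\phi(y),\qquad r(y)\ge-L\varepsilon e,\qquad\sigma_{\min}(J)<\varepsilon. \tag{8}$$
On a tame instance, the initial value of $f$ is at most $n(K^3+K)\le K^4$. The count in Theorem 1 then shows that the limit $K^{25}$ is not reached.

Let $\mathcal V$ consist of the $2n^2$ directions $v=(\omega e_ie_k^T,\ 2K^2e)$ in the space of instances, where $\omega=\pm1$. Each has Euclidean norm at most $K^3$. For $\chi=\pm1$, let $\mathcal F(v,\chi)$ be the set of instances $\xi$ for which $\mathrm{Run}(\xi)$ outputs a pair $(y,d)$ with the following property. For every $t\ge\Delta$, the point $y$ is feasible for $(A^t,b^t)=\xi-tv$, and $\chi\det(A^t-\operatorname{diag}(d))\ge0$.

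**Lemma 6** *If $\xi$ is tame and $\mathrm{Run}(\xi)$ outputs a pair, then for each $\chi=\pm1$ there is $v\in\mathcal V$ with $\xi\in\mathcal F(v,\chi)$.*

*Proof* Let $W$ be the largest absolute entry of the adjugate of $J$. Suppose it occurs in row $k$, and denote that row by $w^T$. Then
$$w^TJ=(\det J)e_k^T,\qquad|\det J|\le n\varepsilon W,\qquad\det(J-t\omega e_ie_k^T)=\det J-t\omega w_i.$$
It suffices to find $i$ and $\omega$ with
$$\omega y_k\le K^2,\qquad-\chi\omega w_i\ge W/K^3. \tag{9}$$
Indeed, for $t\ge\Delta$, the new residual at $y$ is then at least $(tK^2-K\varepsilon)e\ge0$ by (8). Moreover, $\chi$ times the new determinant is at least $W(K^{-8}-n\varepsilon)\ge0$.

If $\nu(A)<0$, Lemma 2 gives $|y_k|\le K^2$. Choose $i$ with $|w_i|=W$, and then choose $\omega$ to satisfy (9).

If $\nu(A)>0$, choose $\omega$ with $\omega y_k\le0$. Take $p$ with $\|p\|_\infty=1$ and $\phi(p)\ge e/K$. The vector $h=Jp\ge\phi(p)$ satisfies $e/K\le h\le Ke$. We have
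$$\sum_i|w_i|h_i\ge W/K,\qquad|w^Th|\le n\varepsilon W\le W/(3K).$$
Thus the positive terms and the negative terms of $w^Th$ each sum to at least $W/(3K)$ in absolute value. It follows that $w$ has an entry at least $W/K^3$ and an entry at most $-W/K^3$. One of them satisfies (9). □

**Theorem 3** *Let $(A,b)$ be distributed as in Sect. 3, and let $K\ge10n$ be an integer. There is a deterministic algorithm using $K^{O(1)}$ operations which, with probability $1-O(n^2R/(\sigma K))$, does one of the following:*

(i) *it correctly reports $S=\emptyset$;*

(ii) *it outputs a solution of* (AVE);

(iii) *it outputs a point $x\in S$ and a singular member of $\partial\phi(x)$.*

*In particular, outside an event of probability $O(n^2R/(\sigma K))$, it solves every instance for which $S\ne\emptyset$ and $\partial\phi$ is nonsingular on $S$.*

*Proof* Execute $\mathrm{Run}(\xi)$ for $\xi=(A,b)$. If it outputs a pair, execute $\mathrm{Run}(\xi+j\Delta v)$ for all $v\in\mathcal V$ and $1\le j\le K$. Among the resulting pairs $(y,d)$, keep those with $y\in S$. Apply Lemma 5 if $\det(A-\operatorname{diag}(d))$ is nonnegative for one of them and nonpositive for one of them.

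Define
$$\mathcal U(v,\chi)=\{\xi\in\mathcal F(v,\chi):\ \xi+j\Delta v\notin\mathcal F(v,\chi)\text{ for }1\le j\le K\}.$$
Suppose that $\xi$ is tame, lies in none of these $4n^2$ sets, and yields a pair. By Lemma 6, for each $\chi$ some instance $\xi+j\Delta v$ belongs to $\mathcal F(v,\chi)$. Taking $t=j\Delta$ in the definition of $\mathcal F$ shows that both required pairs are found.

The $K+1$ translates $\mathcal U(v,\chi)+j\Delta v$, $0\le j\le K$, are pairwise disjoint. One of them therefore has probability at most $1/(K+1)$. By (G2),
$$\mathbb P(\mathcal U(v,\chi))\le\frac1{K+1}+\frac{K\Delta\|v\|}{\sigma}\le\frac2{\sigma K}.$$
A union bound and Lemma 2 complete the proof. □
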